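# The Page Curve for the Heisenberg Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Page curve of fermionic Gaussian states is the standard reference for eigenstate entanglement in integrable systems. We determine the corresponding curve for an interacting model, the periodic isotropic spin-½ Heisenberg chain. Take any orthonormal eigenbasis of its transfer matrix, and an interval containing a fraction $f$ of the $N$ sites. We prove that, as $N\to\infty$, all but a vanishing fraction of these eigenstates have entanglement entropy $Ns(f)+o(N)$, with

$$s(f)=\sum_{j\ge1}\frac{j+1}{j(j+2)}\;s_0\Big(f,\frac1{(j+1)^2}\Big).$$

Here $s_0(f,n)$ is the Page curve of translationally invariant free fermions at filling $n$. For the half chain, the entropy lies between $0.414$ and $0.424$ of its maximum. This rules out both the Gaussian value $0.557$ and the free-fermion value $0.538$ suggested by numerical extrapolation. The proof constructs infinitely many species of free fermions inside the spin chain and does not use the string hypothesis.

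---

***Introduction.***—A random pure state is almost maximally entangled [1], and the eigenstates of chaotic Hamiltonians are believed to share this property. Free fermions behave differently. Bianchi, Hackl and Kieburg [2] computed the average entanglement entropy of random fermionic Gaussian states. Its volume-law coefficient is submaximal, depends on the subsystem fraction, and agrees with the one for random quadratic Hamiltonians [3]. Translationally invariant free fermions follow a nearby curve [4].

These curves have become the benchmark for interacting integrable systems too [5]. LeBlond, Mallayya, Vidmar and Rigol [6] found a submaximal volume law in the XXZ chain numerically. Their data, which include the isotropic point, suggested a coefficient very close or equal to that of free fermions. Later studies pointed to a similar value [7], to a possible dependence on the couplings, and to smaller values in open anisotropic chains [8]. Analytical results exist for states with a few quasiparticles [9,10]. To our knowledge, no formula was known for the typical eigenstates of an interacting spin-½ chain.

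In this letter we derive such a formula for the isotropic chain and its transfer-matrix eigenbasis. It explains why Gaussian states are relevant to this model: at the resolution of single rapidity levels, a typical eigenstate is a Slater determinant of each of infinitely many fermion species. It also shows that the Gaussian curve is not the answer, because none of these species is at half filling.

***The Page curve.***—We first recall the two free curves. Let $A$ consist of $N_A$ out of $N$ sites, let $B$ be its complement, and let $N_A/N\to f$. For random Gaussian states and $f\le\frac12$, the entropy per site tends to [2]

$$s_{\rm G}(f)=(\log2-1)f+(f-1)\log(1-f).\tag{1}$$

For the second curve, let $h(x)=-x\log x-(1-x)\log(1-x)$. On $L^2[0,1]$, let $P$ be multiplication by $1_{[0,f]}$ and let $e_k(x)=e^{2\pi ikx}$. Put $\mathsf n=\sum_{k\in\mathbb Z}\mathsf n_k|e_k\rangle\langle e_k|$, where the $\mathsf n_k\in\{0,1\}$ are independent with mean $n$. Define

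$$s_0(f,n)=\mathbb E\,\langle e_0|h(P\mathsf nP)|e_0\rangle=s_0(f,1-n).\tag{2}$$

This is the limiting average of $S_A/N$ for free fermions on a ring, when $A$ is an interval and each momentum is occupied with probability $n$. Indeed, in the momentum basis the projection onto $A$ converges strongly to $P$. The curve of [4] is $s_0(f,\frac12)$.

We turn to the Hamiltonian $\sum_{x=1}^N\boldsymbol\sigma_x\cdot\boldsymbol\sigma_{x+1}$ on a ring, with $A=\{1,\dots,N_A\}$. Let $V_j=\mathbb C^{j+1}$ carry the spin-$j/2$ operators $\mathbf S$. The Lax operators and transfer matrices are

$$L_j(\lambda)=\lambda+i\,\mathbf S\cdot\boldsymbol\sigma,\qquad t_j(\lambda)=\operatorname{Tr}_{V_j}L_{j,N}(\lambda)\cdots L_{j,1}(\lambda).$$

The $t_1(\lambda)$ form a commuting family that is closed under adjoints. The algebra they generate contains the Hamiltonian and all $t_j(\lambda)$ [11]. A *Bethe basis* is any orthonormal basis of joint eigenvectors. We call an operator *conserved* if it is diagonal in the chosen basis.

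**Theorem.** *Let $N_A/N\to f\in(0,1)$, and choose any Bethe basis $\{\Psi\}$ for each $N$. Put $n_j=(j+1)^{-2}$. Then*

$$\frac1{2^N}\sum_\Psi\Big|\frac{S_A(\Psi)}N-s(f)\Big|\to0,\qquad s(f)=\sum_{j=1}^\infty\frac{j+1}{j(j+2)}\,s_0(f,n_j).\tag{3}$$

*If $N$ is even and the basis consists of SU(2) multiplets, the same holds for the average over the sector of zero magnetization.*

From (3) we will obtain

$$0.414<\frac{s(1/2)}{\frac12\log2}<0.424.\tag{4}$$

The same ratio is $0.557\ldots$ for (1). For $s_0(\frac12,\frac12)$ it provably exceeds $0.523$ and is numerically $0.5378$ [4]. For $f\to0$ we find

$$s(f)=f\log2-\big(\tfrac14+o(1)\big)f^2\log(1/f),\tag{5}$$

whereas both free curves fall short of $f\log 2$ by only $O(f^2)$.

The derivation has four steps. We first obtain exact exchange relations, and then show that they produce free fermions as $N\to\infty$. Next we show that the occupation numbers of these fermions are conserved. Finally we swap the fermions out of $A$ into ancillas, which bounds $S_A$ from both sides.

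***Exchange relations.***—We use two standard facts.

(R1) [11] Let $P_l$ project onto total spin $l$ in $V_j\otimes V_k$, and put

$$R_{jk}(r)=\sum_lP_l\prod_{p=l+1}^{(j+k)/2}\frac{r-ip}{r+ip}.\tag{6}$$

Then $R_{jk}(\lambda-\mu)L_j(\lambda)L_k(\mu)=L_k(\mu)L_j(\lambda)R_{jk}(\lambda-\mu)$. Moreover, $R_{j1}(r)=L_j(r+\frac i2)/(r+i\frac{j+1}2)$. The matrix $R_{jk}(r)$ is obtained by *fusion*: it is the restriction to symmetric tensors $V_k\subset(\mathbb C^2)^{\otimes k}$ of an ordered product of the $R_{j1}(r+i\frac{k-1}2-ip)$, $0\le p<k$.

By (6), $R_{jk}(r)$ is unitary for real $r$, its inverse is $R_{jk}(-r)$, and $R_{jj}(0)$ is the flip of the two factors.

Write $V_j(\lambda)$ for $V_j$ equipped with $L_j(\lambda)$. A tensor product $U$ of such spaces carries the ordered product $L_U$ of their Lax operators. The appropriate product $R_{UU'}$ of the matrices (6) satisfies $R_{UU'}L_UL_{U'}=L_{U'}L_UR_{UU'}$.

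(R2) [12] Let $E=V_j(u+\frac i2)\otimes V_j(u-\frac i2)$, and let $\tilde E$ be the product in the opposite order. Split each as $\mathbb C\oplus W$, where $\mathbb C$ is spanned by the singlet $|0\rangle$. Then $L_E$ is block upper triangular and $L_{\tilde E}$ is block lower triangular. The singlet entry is $D=u^2+(j+1)^2/4$. The other diagonal block is $L_{j+1}(u)L_{j-1}(u)$, under an SU(2)-equivariant identification $W\cong V_{j+1}\otimes V_{j-1}$ that does not depend on $u$.

We give $W$ the inner product of $V_{j+1}\otimes V_{j-1}$ and choose

$$u=\theta+\tfrac i2,\qquad\theta\in\mathbb R.$$

We call $\theta$ the rapidity and $j$ the species. At this point $L_k(u)$ is normal with eigenvalues among $\theta\pm i\frac{k+1}2$, and $D=(\theta+i\frac{j+2}2)(\theta-i\frac j2)$. Therefore

$$\frac{L_E}D=\begin{pmatrix}1&v\\0&G\end{pmatrix}\quad\text{with }G\text{ unitary on }W\otimes\mathbb C^2.\tag{7}$$

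The identity $(\mathbf S\cdot\boldsymbol\sigma)^2=\mathbf S^2-\mathbf S\cdot\boldsymbol\sigma$ gives $\langle0|L_E=\langle0|(D-2\mathbf S_2\cdot\boldsymbol\sigma)$, where the index labels the tensor factor. Hence $v\ne0$, the partial trace of $v$ over the physical spin vanishes, and $vv^\dagger$ is a positive scalar by symmetry.

The space $W$ contains each of the spins $1,\dots,j$ once, so $W\otimes\mathbb C^2$ contains spin ½ once. Every equivariant map $\mathbb C^2\to W\otimes\mathbb C^2$ is thus a multiple of $Gv^\dagger$. Since $L_{\tilde E}|0\rangle=(D-2\mathbf S_1\cdot\boldsymbol\sigma)|0\rangle$, the lower left block of $L_{\tilde E}/D$ equals $\kappa Gv^\dagger$ with a smooth $\kappa(\theta)\neq0$.

Let $\mathcal H$ be the Hilbert space of the chain, and define

$$M_y=G_y\cdots G_1,\qquad\psi_x=v_xM_{x-1},\qquad F_y=\sum_{x\le y}\psi_x.$$

Here $M_y$ is unitary on $W\otimes\mathcal H$, while $\psi_x$ and $F_y$ map $W\otimes\mathcal H$ to $\mathcal H$. The products of $L_E/D$ and of $L_{\tilde E}/D$ over the first $y$ sites are

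$$\begin{pmatrix}1&F_y\\0&M_y\end{pmatrix},\qquad\begin{pmatrix}1&0\\ \kappa M_yF_y^\dagger&M_y\end{pmatrix}.\tag{8}$$

Primes will refer to a second pair $(j',\theta')$, and $r=\theta-\theta'$.

**Lemma 1.** *For every $y$, which we omit from the notation,*

$$FM'-M'F\mathcal S=M'b-bMM',\tag{9}$$

$$FF'-F'F\mathcal S=F'b+Fb'+e(1-MM'),\tag{10}$$

$$F'^\dagger F-F\mathcal SF'^\dagger=bF'^\dagger-Fb''+M'^\dagger\tilde eM-\tilde e.\tag{11}$$

*The coefficients $\mathcal S,b,b',b'',e,\tilde e$ act only on auxiliary spaces and do not depend on $y$. They are smooth in $\theta,\theta'$, except that $\tilde e$ may have a simple pole at $r=0$ when $j=j'$. The matrix $\mathcal S$ is unitary on $W\otimes W'$. For $j=j'$ and $r=0$ it is minus the flip.*

*Proof.* Let $U'$ be $E'$ or $\tilde E'$. By fusion, $R_{EU'}$ is built from shifted copies of $L_E$. It is therefore block triangular in its first factor, and its diagonal blocks are built from those of $L_E$. The block on $W\otimes U'$ is $R_{WU'}$. The block on $\mathbb C\otimes U'$ is the scalar

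$$\chi(r)=q(r+\tfrac i2)\,q(r-\tfrac i2),\qquad q(r)=\prod_{p=0}^{j'-1}\frac{r+i\frac{j'-1-j}2-ip}{r+i\frac{j'-1+j}2-ip}.$$

It has modulus one for real $r$. For $j=j'$ it reduces to $\frac{r-ij}{r+ij}\prod_{p=1}^{j-1}\big(\frac{r-ip}{r+ip}\big)^2$, so $\chi(0)=-1$.

Since $R_{EU'}^{-1}=R_{U'E}$, the same reasoning applies to the second factor. The diagonal block on $E\otimes W'$ is $R_{EW'}$. The one on $E\otimes\mathbb C$ is a scalar, which must again be $\chi$.

Thus $R_{EU'}/\chi$ has diagonal blocks $1,1,1$ and $\mathcal S=R_{WW'}/\chi$, and three off-diagonal blocks:

- For $U'=E'$ they map $W\otimes W'$ to $W'$, $W$ and $\mathbb C$. We call them $b$, $b'$ and $e$.
- For $U'=\tilde E'$ they are the same $b$, a map $b'':W\to W\otimes W'$, and a map $\tilde e:W\to W'$.

The matrix $R_{WW'}$ is a product of matrices (6) at the real argument $r$. It is unitary, and it is the flip for $j=j'$, $r=0$. The blocks $b,b',b''$ lie in $R_{EW'}/\chi$ or $R_{WU'}/\chi$. These involve (6) only at $r\pm\frac i2$, where there are no poles.

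The full $R_{EU'}$ involves the arguments $r,r,r+i,r-i$. It can have only a simple pole, from the singlet channel of $R_{jj}(r-i)$ at $r=0$. For $U'=E'$ this pole cancels. To see this, let $\check R$ be $R_{jj}$ followed by the flip. The product is then

$$\check R_{23}(r+i)\,\check R_{12}(r)\,\check R_{34}(r)\,\check R_{23}(r-i),$$

where $\check R(0)=1$ and $\check R(i)$ annihilates the singlet.

Now $R_{EU'}$ intertwines the two orderings of the matrices (8). For $U'=E'$, the blocks of this identity from $W\otimes W'$ to $W'$ and to $\mathbb C$ are (9) and (10). For $U'=\tilde E'$, the block from $W$ to $W'$ is

$$\kappa'(FM'+bMM')F'^\dagger+\tilde eM=\kappa'M'F'^\dagger F+M'Fb''+M'\tilde e.$$

Insert (9), multiply by $M'^\dagger/\kappa'$, and absorb $\kappa'$ into $b''$ and $\tilde e$. This gives (11). ∎

The left sides of (10) and (11) have the form of a Zamolodchikov–Faddeev algebra, which is familiar from monodromy matrices acting over a vacuum [13]. We now show that the relations are also useful in the infinite-temperature state.

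***Free fermions at fixed rapidity.***—Let $\tau$ be the normalized trace and $\|X\|_p=\tau(|X|^p)^{1/p}$. We write $X=O(\epsilon)$ if each auxiliary matrix entry of $X$ has $p$-norm at most $C_p\epsilon$ for every finite $p$, and we use $o(1)$ likewise. All estimates are uniform in the positions and for rapidities in a compact set.

Suppose $X_x$ acts on the sites up to $x$ and has zero partial trace over site $x$. Then the noncommutative Burkholder–Gundy inequality [14] gives

$$\Big\|\sum_xX_x\Big\|_p^2\le C_p\sum_x\|X_x\|_p^2\qquad(2\le p<\infty).\tag{12}$$

It applies to $\psi_x$, so $F_y=O(\sqrt N)$.

We also need a law of large numbers. For a fixed matrix $Z$ on $W\otimes\mathbb C^2$,

$$\sum_{x\le y}M_{x-1}^\dagger Z_xM_{x-1}=y\,\tau(Z)+O(\sqrt N).\tag{13}$$

To prove it, let $\tau_\sigma$ be the normalized trace over one spin and put $\Phi(X)=\tau_\sigma(G^\dagger XG)$. If $\Phi(X)=X$, equality of 2-norms forces $G^\dagger XG=X$. Then $X$ commutes with the Pauli coefficients of $G$ and $G^\dagger$. In terms of the spins of $V_{j\pm1}$, these are proportional to

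$$u(\mathbf S_1+\mathbf S_2)-\mathbf S_1\times\mathbf S_2\qquad\text{and}\qquad\bar u(\mathbf S_1+\mathbf S_2)-\mathbf S_1\times\mathbf S_2.$$

As $u\ne\bar u$, the matrix $X$ commutes with the total spin and is a scalar on each spin sector. It also commutes with $\mathbf S_1\times\mathbf S_2\propto[\mathbf S_1\cdot\mathbf S_2,\mathbf S_1]$, which connects adjacent sectors. So $X$ is a scalar.

We can therefore solve $X-\Phi(X)=\tau_\sigma(Z)-\tau(Z)$. Then $Z-\tau(Z)$ is $X-G^\dagger XG$ plus a matrix with zero partial trace. In (13) the first part telescopes and the second is bounded by (12).

Apply (13) to $Z=G^\dagger\partial_\theta G$. The eigenvalues of $L_{j\pm1}$ give $\tau(Z)=-2\pi i\varrho_j(\theta)$, where

$$\varrho_j(\theta)=\frac{j+1}{4\pi}\Big[\frac1{\theta^2+j^2/4}-\frac1{\theta^2+(j+2)^2/4}\Big],\qquad\int_{\mathbb R}\varrho_j=\frac{j+1}{j(j+2)}.\tag{14}$$

Hence

$$M_y^\dagger\partial_\theta M_y=-2\pi i\varrho_j\,y+O(\sqrt N).\tag{15}$$

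For piecewise continuous $\varphi$ on $[0,1]$, set

$$a(\varphi)=\frac1{\sqrt{cN}}\sum_x\varphi(x/N)\,\psi_x,\qquad K(\varphi,\varphi')=a(\varphi)a(\varphi')^\dagger,$$

with $c=vv^\dagger/(1-n_j)$. The operator $K$ acts on $\mathcal H$ alone. In $\psi_x\psi_y^\dagger$ the gates to the left of both sites cancel. So $K$ acts on $A$ if both functions are supported there, and likewise for $B$.

A shift of $\theta$ by $-t/(2\pi\varrho_jN)$, with $t$ bounded, has a simple effect. Integrating (15) and using (12), we find, up to $o(1)$,

$$M_y\mapsto e^{ity/N}M_y,\qquad a(\varphi)\mapsto a(e^{itx}\varphi).\tag{16}$$

To state limits, we use the tracial ultraproduct of the algebras $\operatorname{End}\mathcal H$ along an arbitrary free ultrafilter. Sequences that are $O(1)$ define elements of all its $L^p$ spaces with $p<\infty$, and sequences that are $o(1)$ become zero. The rapidity may depend on $N$ within a compact set.

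**Lemma 2.** *In the limit, the $K(\varphi,\varphi')$ generate the algebra $\mathfrak M$ of number-conserving observables of a fermion field on $L^2[0,1]$, with $K(\varphi,\varphi')=\hat c^\dagger(\varphi)\hat c(\varphi')$. On $\mathfrak M$, the trace is the Gaussian state in which every mode is filled with probability $1-n_j$. The conserved operator $Y=\operatorname{Tr}_WM_N=t_{j+1}(u)t_{j-1}(u)/D^N$ becomes a unitary that commutes with $\mathfrak M$ and is independent of it.*

*Proof.* Greek indices label an orthonormal basis of $W$. At equal species and rapidity, (9) reads

$$F_\alpha M_{\gamma\beta}=-M_{\gamma\alpha}F_\beta+O(1).\tag{17}$$

We claim that

$$a_\alpha(\varphi)a_\beta(\varphi')+a_\alpha(\varphi')a_\beta(\varphi)=o(1),\tag{18}$$

$$a(\varphi')^\dagger a(\varphi)=1_W\otimes\big[\langle\varphi',\varphi\rangle-K(\varphi,\varphi')\big]+o(1).\tag{19}$$

By (12), linearity and taking adjoints, it suffices to let $\varphi$ be the indicator of the first $y$ sites and to treat two cases.

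First let $\varphi'$ be the indicator of an interval starting after $y$. Then $a(\varphi')$ is an operator on later sites times $M_y$. Equation (18) follows from (17). Equation (19) follows from (9) in the form $M'^\dagger F=F\mathcal SM'^\dagger+O(1)$.

Next let $\varphi'=\varphi$. Then (18) is (10). For (19), let $r\to0$ in (11). The pole must cancel, so the residue of $\tilde e$ commutes with $G$ and is a scalar. The last two terms of (11) therefore tend to a multiple of $M_y^\dagger\partial_\theta M_y$, plus $O(1)$. By (15) we obtain (19) with some constant $C_0$ in front of $\langle\varphi',\varphi\rangle$.

To find $C_0$, take $\varphi'=\varphi$ of norm one. Orthogonality of the $\psi_x$ gives $\tau(K)\to1-n_j$. The operators $aa^\dagger$ and $a^\dagger a$ have equal traces, so $1-n_j=(C_0-1+n_j)\dim W$. Since $\dim W=j(j+2)$, we get $C_0=1$.

Now take orthonormal functions $\varphi_\mu$ and write $K_{\mu\nu}=K(\varphi_\mu,\varphi_\nu)$. In the limit, (19) gives

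$$K_{\mu\nu}K_{\mu'\nu'}-\delta_{\nu\mu'}K_{\mu\nu'}=-\sum_{\alpha,\beta}a_\alpha(\varphi_\mu)a_\beta(\varphi_{\mu'})a_\beta(\varphi_\nu)^\dagger a_\alpha(\varphi_{\nu'})^\dagger.$$

By (18), the right side is antisymmetric in $\mu,\mu'$ and in $\nu,\nu'$. Three consequences follow:

- The $K_{\mu\nu}$ obey the commutation relations of $\mathfrak{gl}$.
- Each $K_{\mu\mu}$ is a projection.
- For $\mu\ne\nu$ we have $K_{\mu\nu}K_{\nu\mu}=K_{\mu\mu}(1-K_{\nu\nu})$, so all $K_{\mu\nu}$ are bounded.

For $m$ modes this is a unitary representation of $\mathfrak u(m)$ with weights in $\{0,1\}^m$. It is therefore a sum of the sectors $\Lambda^q\mathbb C^m$ of Fock space.

A trace on this algebra is determined by the joint law of the $K_{\mu\mu}$, which is exchangeable. By (19),

$$\tau(K_{11}K_{22})=\dim W\,\tau(K_{21}K_{12})=\dim W\,[1-n_j-\tau(K_{11}K_{22})],$$

so $\tau(K_{11}K_{22})=(1-n_j)^2$. By de Finetti's theorem, the $K_{\mu\mu}$ are independent with mean $1-n_j$.

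Finally, contract (17) with the gates on the sites after $y$. This gives $a(\varphi)M_N=-Ya(\varphi)+o(1)$, and hence $K=YKY^\dagger$ in the limit. Averaging $K_{\mu\mu}$ over many modes yields $YY^\dagger=1$. So $Y$ is unitary and commutes with $\mathfrak M$.

Conditioning $\tau$ on a spectral projection of $Y$ gives a trace on $\mathfrak M$ in which the empirical mean of the $K_{\mu\mu}$ is still $1-n_j$. By the preceding argument it is the same trace. This proves independence. ∎

***Occupation numbers.***—Write $Y=-e^{-2\pi i\xi}$ with $\xi\in[0,1)$. By Lemma 2 we may regard $\xi$ as a classical random variable, independent of the fermions. It will twist their boundary condition. Let $\mathsf n_k$ be the occupation number of the mode $e^{2\pi i(k+\xi)x}$. Given $\xi$, the $\mathsf n_k$ are independent with mean $1-n_j$.

Let $\mathfrak Z$ be the ultraproduct of the algebras of conserved operators. The conditional expectation onto $\mathfrak Z$ sends an operator $X$ to the function $\Psi\mapsto\langle\Psi|X|\Psi\rangle$.

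**Lemma 3.** *Each $\mathsf n_k$ lies in $\mathfrak Z$. For $X\in\mathfrak M$, the conditional expectation of $X$ onto $\mathfrak Z$ is its expectation value in the Slater determinant with occupations $\mathsf n_k$.*

*Proof.* Consider the conserved operator

$$Q=D^{-N}\,(\partial_\lambda t_j)(u+\tfrac i2)\;t_j(u-\tfrac i2).$$

It is the quasilocal charge of Ilievski, Medenjak and Prosen [15], continued to $\operatorname{Im}u=\frac12$. It is a sum over sites $y$ of traces of products of the matrices (7), with the factor at $y$ replaced by $\dot L=(u-\frac i2+i\mathbf S_2\cdot\boldsymbol\sigma)/D$.

The singlet entry of $\dot L$ contributes a scalar. By (13), its $W$ block contributes a multiple of $NY$, plus $O(\sqrt N)$. Its upper right block does not contribute. Its lower left block is a nonzero multiple of $Gv^\dagger$ and contributes that multiple of

$$\sum_{x>y}\psi_x\psi_y^\dagger+\sum_yF_{y-1}M_N\psi_y^\dagger.$$

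In the second sum, apply the exact relation (9) to the first $y-1$ sites. With repeated auxiliary indices summed, this gives

$$F_{y-1}M_N\psi_y^\dagger=-YF_{y-1}\psi_y^\dagger+(M_N)_{\alpha\gamma}b_{\gamma,\alpha\beta}(\psi_y^\dagger)_\beta-\operatorname{Tr}_W\big(M_NM_{y-1}^\dagger Z_yM_{y-1}\big),$$

where $Z_{\gamma\alpha}=b_{\gamma,\alpha\beta}(v^\dagger)_\beta$. Summed over $y$, the second term is $O(\sqrt N)$ by (12). The third is a multiple of $NY$ plus $O(\sqrt N)$ by (13).

Put $T=(cN)^{-1}\sum_yF_{y-1}\psi_y^\dagger$, which is $O(1)$ by (12). We have shown that $T^\dagger-YT$ is conserved up to $o(1)$. Since $K(1,1)=1-n_j+T+T^\dagger$, so is $K(1,1)-(1+Y)T$. Shifting the rapidity as in (16), we find for each real $t$ that

$$K(e^{itx},e^{itx})-(1+e^{it}Y)\,T_t\in L^2(\mathfrak Z),\qquad\|T_t\|_2\le C.\tag{20}$$

Divide the range of $\xi$ into $1/\delta$ intervals of length $\delta$. On an interval containing $\xi_0$, multiply (20) from the left by the spectral projection of that interval and take $t=2\pi(k+\xi_0)$. The term containing $T_t$ has 2-norm at most $C\delta$. These terms are orthogonal for different intervals, so their sum has norm at most $C\sqrt\delta$. Letting $\delta\to0$ proves $\mathsf n_k\in\mathfrak Z$.

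Conjugation by $e^{it\mathsf n_k}$ therefore leaves the conditional expectation unchanged. For a polynomial in finitely many of the twisted modes, averaging over these conjugations produces its Slater expectation value, which lies in $\mathfrak Z$. The general case follows by approximation. ∎

***Average entropy.***—Lemma 3 describes finitely many modes at a time, while the entropy involves a number of modes proportional to $N$. We pass from one to the other in four steps.

*Step 1: windows.* Fix cutoffs $J$ and $\Theta$, a number $0<\epsilon<h(n_J)/2$, and a large integer $m$. For each $j\le J$, define rapidities $\theta_p$ by

$$N_A\int_0^{\theta_p}\varrho_j=-p,\qquad p\in\mathbb Z.$$

Group those in $[-\Theta,\Theta]$ into disjoint *windows* of $m+1$ consecutive ones. The number of windows of species $j$ is

$$\frac{N_A\,g_j}{m+1}+O(1),\qquad g_j=\int_{-\Theta}^\Theta\varrho_j.\tag{21}$$

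Choose an orthonormal basis $z^1,\dots,z^m$ of the vectors in $\mathbb C^{m+1}$ whose entries sum to zero. For a window $w$ starting at $\theta_{p_0}$, put

$$a_\mu^w=\frac1{\sqrt{cN_A}}\sum_{p=0}^mz_p^\mu\,F_{N_A}(\theta_{p_0+p}),\qquad K^w_{\mu\nu}=a^w_\mu a^{w\dagger}_\nu,$$

with $c$ evaluated at $\theta_{p_0}$. These operators act on $A$. By (16), the $K^w_{\mu\nu}$ tend to the bilinears of $m$ orthonormal modes. The modes span the space $\mathfrak h_A$ of zero-sum combinations of $e^{2\pi ipx/f}1_{[0,f]}$, $0\le p\le m$.

We claim that

$$\max_w\sum_{w'\ne w}\big\|[K^w_{\mu\nu},K^{w'}_{\mu'\nu'}]\big\|_4^2\to0\qquad(N\to\infty).\tag{22}$$

Let $a$ belong to $w$ and let $a',\tilde a'$ belong to $w'$. Sum (10) and (11) over the two windows. The smooth coefficients vary by $O(1/N)$ within a window, so the zero-sum condition removes the terms linear in $F$ or $F'$ to that accuracy. We obtain

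$$aa'-a'a\mathcal S=O(1/N),\qquad\tilde a'^\dagger a-a\mathcal S\tilde a'^\dagger=O(\eta),\qquad\eta=\frac1N+\frac{\delta_{jj'}}{|w-w'|}.$$

Here windows of one species are numbered consecutively, and the second term of $\eta$ comes from the pole of $\tilde e$. It follows that

$$a'\tilde a'^\dagger\,a=a'a\mathcal S\tilde a'^\dagger+O(\eta)=a\,a'\tilde a'^\dagger+O(\eta).$$

Together with its adjoint, this shows that the commutator in (22) is $O(\eta)$.

The pairs with $j\ne j'$ or $|w-w'|>R$ thus contribute $O(1/N+1/R)$ to (22). Each remaining pair tends to bilinears of orthogonal modes, which commute by Lemma 2. This convergence is uniform in $w$, because the lemma holds along every sequence of rapidities in $[-\Theta,\Theta]$. Letting $R\to\infty$ proves (22).

*Step 2: the entropy of one window.* Let $\mathfrak h_B$ be spanned by $e^{2\pi ipx/(1-f)}1_{[f,1]}$ with $0\le p\le m(1-f)/f$. Let $\mathfrak A$ and $\mathfrak B$ be the number-conserving algebras of $\mathfrak h_A$ and $\mathfrak h_B$. We regard their states as block-diagonal density matrices on Fock space. In the Slater state of Lemma 3, as $m\to\infty$,

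$$S(\mathfrak A)=\frac mf\,s_0(f,n_j)+o(m),\qquad S(\mathfrak A\mathfrak B)=o(m),\tag{23}$$

with errors measured in mean absolute value.

To see this, let $\Pi_A,\Pi_B$ project onto $\mathfrak h_A,\mathfrak h_B$. Let $\Pi$ project onto the twisted modes with $0\le k\le m/f$, and let $\mathsf n$ project onto all occupied ones. Overlaps of plane waves on an interval decay like the inverse frequency difference. Hence

$$\|\Pi_A+\Pi_B-\Pi\|_{\rm HS}^2=O(\log m),$$

uniformly in $\xi$. Now $P$ commutes with $\Pi_A+\Pi_B$, and $\mathsf n$ commutes with $\Pi$. For every polynomial $g$ with $g(0)=0$, it follows that

$$\operatorname{Tr}g(\Pi_A\mathsf n\Pi_A)=\operatorname{Tr}\Pi\,g(P\mathsf nP)+O(\sqrt{m\log m}).$$

Approximate $h$ uniformly by polynomials and apply the ergodic theorem in $k$. This gives the first part of (23).

With $\Pi_A+\Pi_B$ in place of $\Pi_A$, the same argument gives entropy $o(m)$, because $h(\mathsf n)=0$. Restricting to $\mathfrak A\otimes\mathfrak B$ dephases the particle number in $\mathfrak h_A$, which adds at most $\log(m+1)$. This gives the second part.

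We next compress $\mathfrak A$ to a full matrix algebra. Let $d=\lceil e^{m(h(n_j)-2\epsilon)}\rceil$. Under $\tau$ the particle number is binomial. For large $m$, almost all its weight lies on sectors of dimension between $e^{m(h(n_j)-\epsilon)}$ and $e^{m(h(n_j)+\epsilon)}$. Split each such sector into copies of $\mathbb C^d$ and a remainder. The Fock space of $\mathfrak h_A$ becomes

$$(\mathbb C^d\otimes\mathbb C^{d'})\oplus\text{rest},\qquad\log d'\le4\epsilon m,\qquad\tau(\text{rest})\le\epsilon.$$

Adjoin a maximally mixed ancilla $C=\mathbb C^d$. Let $H\in\mathfrak A\otimes\operatorname{End}C$ be the Hermitian unitary that swaps $C$ with the factor $\mathbb C^d$ and acts as the identity on the rest.

Applying $H$ and keeping only $C$ defines a channel. It measures which summand is occupied, and then either discards $\mathbb C^{d'}$ or replaces the state by a maximally mixed one. By the Araki–Lieb inequality, it raises the entropy, alone or jointly with $\mathfrak B$, by at most

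$$\log2+4\epsilon m+2m\log2\cdot\Pr(\text{rest}).$$

Also $S(\mathfrak B)\ge S(\mathfrak A)-S(\mathfrak A\mathfrak B)$. For large $m$, (23) now gives

$$S(C)\le\frac mf\,s_0(f,n_j)+\mathcal E,\qquad S(C|\mathfrak B)\le-\frac mf\,s_0(f,n_j)+\mathcal E,\tag{24}$$

where $\mathcal E\ge0$ has mean at most $10\epsilon m$.

*Step 3: swapping out all windows.* The operator $H$ is a fixed self-adjoint polynomial in the bilinears, with coefficients in $\operatorname{End}C$. At finite $N$, give each window its own maximally mixed ancilla $C_w$. Let $H_w$ be the same polynomial in the $K^w_{\mu\nu}$, and put $U_w=e^{i\pi H_w/2}$. This unitary acts on $A$ and $C_w$ and tends to $iH$. By Duhamel's formula, Hölder's inequality and (22),

$$\max_w\sum_{w'\neq w}\|[U_w,U_{w'}]\|_2^2\to0.\tag{25}$$

Start from an eigenstate $\Psi$ and visit all windows in some order. At window $w$, apply $U_w$ or $U_w^\dagger$ with equal probability. Then repeat this operation with a fresh maximally mixed ancilla, which is discarded. Separating almost commuting subsystems by swaps is an idea from the study of overlapping qubits [16].

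On observables of $A$, the visit acts as $\Phi_w^2$, where

$$\Phi_w(X)=\tfrac12\tau_{C_w}(U_w^\dagger XU_w+U_wXU_w^\dagger).$$

The map $\Phi_w$ is a self-adjoint contraction for the 2-norm, so $0\le\Phi_w^2\le1$. For $0\le\phi\le1$ and complex $x,x'$ one has $|\phi x'-x|^2\le|x'-x|^2+(1-\phi)|x|^2$. By the spectral theorem and induction,

$$\|\Phi_1^2\cdots\Phi_{w-1}^2X-X\|_2^2\le\sum_{w'<w}\langle X,(1-\Phi_{w'}^2)X\rangle\le\sum_{w'<w}\|[U_{w'},X]\|_2^2.\tag{26}$$

This is a version of the quantum union bound [17].

Let $O_w$ be an observable of $C_w$, and let $X=\frac12\tau_{C_w}(U_w^\dagger O_wU_w+U_wO_wU_w^\dagger)$. Measuring $O_w$ at the end is equivalent to measuring $\Phi_1^2\cdots\Phi_{w-1}^2X$ in $\Psi$, also jointly with any observable of $B$. By (25) and (26), this operator differs from $X$ by a quantity whose 2-norm tends to zero.

The 2-norm controls the root mean square of expectation values over the basis. So the earlier visits have a vanishing effect, on average over $\Psi$.

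The finite-dimensional algebra $\mathfrak B$ is generated by limits of operators on $B$. It therefore lifts to unital completely positive maps into $\operatorname{End}\mathcal H_B$ [18], that is, to channels from $B$ to $\mathfrak B$. By Lemma 3, for uniformly random $\Psi$ the final state on $C_w$ and $\mathfrak B$ converges in distribution to the one considered in Step 2.

Entropies in fixed dimension are continuous, and $S(C_w|B)\le S(C_w|\mathfrak B)$ by data processing. All of this holds along every sequence of windows and every ultrafilter. Hence, for large $N$ and all $w$, the bounds (24) hold for $S(C_w)$ and $S(C_w|B)$, with an error of mean at most $11\epsilon m$.

*Step 4: the two bounds.* The whole procedure is a unital channel on $A$ and the ancillas $C_w$, so it cannot lower their total entropy. Subadditivity then gives

$$S_A(\Psi)\le N_A\log2-\sum_w\big[\log\dim C_w-S(C_w)\big].$$

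The procedure does not touch $B$, and $\Psi$ is pure. Strong subadditivity gives

$$S_A(\Psi)=S(B)\ge-S(\{C_w\}|B)\ge-\sum_wS(C_w|B).$$

Insert (21) and (24), and take first $N$ and then $m$ large. Up to errors of mean $O(\epsilon)$ at fixed $J$,

$$\sum_{j\le J}g_j\,s_0(f,n_j)\le\frac{S_A(\Psi)}N\le\sum_{j\le J}g_j\,s_0(f,n_j)+f\Big[\log2-\sum_{j\le J}g_j\,h(n_j)\Big].\tag{27}$$

Now let $\epsilon\to0$, and then $\Theta,J\to\infty$. With $b_j=\frac{\log(j+1)}j-\frac{\log j}{j+1}$, a direct calculation gives

$$\sum_{j\ge1}\frac{j+1}{j(j+2)}\,h(n_j)=\sum_{j\ge1}(b_j-b_{j+1})=\log2.\tag{28}$$

By (14), the bracket in (27) tends to zero. The two bounds meet, which proves (3).

***Zero magnetization.***—The numerical average of [6] is taken at zero magnetization. Averaging the reduced state of any member of a multiplet over SU(2) rotations of $A$ gives the same density matrix. This averaging is a unital channel with at most $(N_A+1)^3$ Kraus operators. Entropies within a multiplet therefore agree up to $3\log(N_A+1)$.

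A multiplet of spin $l$ has weight $(2l+1)2^{-N}$ in the full average and weight $\binom N{N/2}^{-1}$ at zero magnetization. For $l\ge\delta\sqrt N$, the second weight is at most $C/\delta$ times the first. The multiplets with smaller $l$ have total weight tending to $1-e^{-2\delta^2}$ at zero magnetization. Letting $N\to\infty$ and then $\delta\to0$ completes the proof of the theorem. ∎

***Relation to the free curves.***—We first prove (4), using the moment expansion of [4]. At $f=\frac12$, the reflection $\Gamma=2P-1$ connects only modes with odd $k-k'$, and $|\Gamma_{kk'}|=2/(\pi|k-k'|)$. In particular $\sum_k|\Gamma_{0k}|^4=\frac13$.

The functional $\mathbb E\langle e_0|\cdot|e_0\rangle$ is tracial, so $P\mathsf nP$ may be replaced by $\mathsf nP\mathsf n$ in (2). Given $\mathsf n_0=1$, the averaged second and fourth moments of $\mathsf n\Gamma\mathsf n$ in the vector $e_0$ are

$$m_2=n,\qquad m_4=n^3+2n^2(1-n)+\tfrac13n(1-n)^2.$$

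Since $h(\frac{1+x}2)=\log2-\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}$ and $|x|\le1$,

$$\log2-\frac{m_2}2-\Big(\log2-\frac12\Big)m_4\le\frac{s_0(\frac12,n)}n\le\log2-\frac{m_2}2-\frac{m_4}{12}.\tag{29}$$

The sums $\Sigma_k=\sum_j\frac{j+1}{j(j+2)}n_j^k$ satisfy $\Sigma_1=\frac14$ and $\Sigma_{k+1}=\Sigma_k+1-\zeta(2k+1)$. Inserting (29) into (3) gives $0.1437<s(\frac12)<0.14692$, and hence (4). At $n=\frac12$, the lower bound in (29) gives the value $0.523$ quoted above.

For (5), let $\Delta(f,n)=fh(n)-s_0(f,n)$. It is the average, per mode, of the binary relative entropy $D(x\|n)$ over the spectrum of $P\mathsf nP$ on the range of $P$. Per mode, $P(\mathsf n-n)P$ has second moment $n(1-n)f^2$ and fourth moment $O(n^2f^3+nf^4)$. For $n\le\frac14$,

$$D(x\|n)=\frac{(x-n)^2}{2n(1-n)}+O\Big(\frac{|x-n|^3}{n^2}\Big),\qquad D(x\|n)\le\frac{(x-n)^2}{n(1-n)}.$$

The Cauchy–Schwarz inequality gives $\Delta=\frac12f^2[1+O(\sqrt{f/n})]$ for $n\ge f$. In all cases $0\le\Delta\le\min\{f^2,fh(n)\}$.

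By (28), $f\log2-s(f)=\sum_j\frac{j+1}{j(j+2)}\Delta(f,n_j)$. The species with $j+1\le f^{-1/2}$ contribute $\frac14f^2\log(1/f)+O(f^2)$. The remaining ones contribute $O(f^2\log\log(1/f))$. This proves (5).

***Discussion.***—Equation (3) gives the leading entanglement entropy of typical transfer-matrix eigenstates of the periodic Heisenberg chain, at every subsystem fraction. We note four features.

(a) The curve is a weighted sum of free-fermion curves. This accounts for the qualitative success of Gaussian states in describing this interacting model.

(b) The densities $\varrho_j$ and fillings $n_j$ coincide with those of $j$-strings in Takahashi's thermodynamic Bethe ansatz at infinite temperature [19], with our fermions playing the role of holes. A proof of the string hypothesis for typical eigenstates has recently been given by Li and Batchelor [20]. Our argument does not rely on it: $n_j$ is fixed by $\dim W$, and (28) shows that no entropy has been missed.

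(c) At the half chain, the curve lies more than ten percent below both free curves. A dilute species contributes $h(f)$ per particle, as isolated quasiparticles do [10], and there are only $N\Sigma_1=N/4$ strings. Extrapolations from short chains [6,7] thus overestimate the limit. Our proof gives no rate of convergence, so it does not determine the corrections responsible for this.

(d) For small subsystems the entropy density tends to $\log2$. The number of species that contribute to the deficit grows like $f^{-1/2}$, which produces the logarithm in (5).

The theorem concerns Bethe bases. We make no claim about arbitrary superpositions within degenerate energy levels. The function $s_0$ has no known closed form, although its moment expansion determines it to any accuracy.

The construction rests on one algebraic fact: at a suitable spectral parameter, the nontrivial block of a reducible Lax operator becomes unitary. We expect an analogous construction for anisotropic chains and for higher rank. Carrying it out would show how the Page curve of an integrable model depends on its bound states.
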